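# On the highest order of convergence attainable with one gradient and a fixed number of function values per iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\tau(m)$ be the root $t>1$ of $t^m=t^{m-1}+1$. Ritter's variable metric methods use one gradient and two function values per iteration. Under an additional hypothesis on the iterates they have order at least $\tau(n)$ in $n$ variables. We consider all deterministic methods that use one gradient and $q$ function values per iteration, applied to uniformly convex functions with Lipschitz Hessian. For fixed $q\ge1$ and $n\to\infty$, the supremum of their local orders is shown to be
$$\tau\bigl(n-(\sqrt{2q}+o(1))\sqrt n\,\bigr).$$
We also treat methods that evaluate the function only where they evaluate the gradient. For functions with Lipschitz third derivatives, and for the analytic ones among them, the supremum is $\tau(n-n^{1/2+o(1)})$.

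**AMS Subject Classification:** 90C30, 90C53, 65Y20

**Key Words:** Unconstrained minimization, variable metric method, order of convergence, optimal method.

## Significance and explanation

A variable metric method learns the Hessian from gradients and spends its function values on step sizes. In the known convergence estimates, an accurate step size has the effect of removing one variable from the problem. We show that, near a nondegenerate minimizer and for large $n$, the same two function values per iteration can have the effect of removing about $2\sqrt n$ variables. If the Hessian is only Lipschitz continuous, no deterministic method can guarantee asymptotically more.

## 1. Introduction

The classical theory of variable metric methods contains three orders of convergence for a function of $n$ variables. Burmeister [3] and Stoer [12] proved $n$-step quadratic convergence, which gives the order $2^{1/n}$. For uniformly independent search directions Schuller [11] obtained $\tau(n+1)$, where
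$$\tau(m)^m=\tau(m)^{m-1}+1,\qquad \tau(m)>1 .$$
This is also the order of the sequential secant method [8]. Ritter [10] computed the step size from two function values and reached the larger order $\tau(n)$. His hypothesis says that the iterates converge no faster than can be expected for a general function.

The need for hypotheses of this kind was discussed by Powell [9]. For the BFGS method with exact line searches, Xu and Hu [13] showed that the error estimate behind the order $\tau(n)$ can fail for $n=3$. Liu, Li and Wen [6] showed that the Q-order can be one. For systems of equations, Griewank, Schlenkrich and Walther [4] obtained $\tau(n+1)$ without an independence assumption. In one variable, the highest order of any root-finding iteration with memory was found by Brent, Winograd and Wolfe [2].

We ask for the highest order that Ritter's information permits. More generally, we allow one gradient and $q$ function values per iteration, chosen and processed by any deterministic rule.

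First we show that $\tau(n)$ is not the limit. For a Lipschitz Hessian and fixed $q\ge1$ we construct locally convergent methods with any Q-order below $\tau(m)$, where $m=n-\sqrt{2qn}+O(1)$. No hypothesis on the iterates is needed. With Ritter's $q=2$, orders above $\tau(n)$ are obtained for every $n\ge4$.

Secondly we use only one value and one gradient per iteration, both at the same point. If the third derivatives are Lipschitz continuous, $\tau(n)$ is again exceeded for $n\ge4$. For large $n$, about $(2\ln2\cdot n/\ln n)^{1/2}$ variables are saved.

Finally we prove that, for a Lipschitz Hessian and $n\to\infty$, no deterministic method improves the constant $\sqrt{2q}$. Even for analytic functions only $O(\sqrt n)$ variables can be saved. In that case our two bounds do not have the same asymptotic value. All these orders share the leading behaviour $1+(1+o(1))\ln n/n$; the results concern the correction due to function values.

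Several ingredients are known. Function values were used to improve the curvature estimate along the latest step by Biggs [1] and by Zhang, Deng and Chen [14]. Leventhal and Lewis [5] estimate a Hessian from second differences in auxiliary directions. Changing the objective while keeping all earlier answers is the usual way to prove lower bounds [2], [7], and localized corrections of a quadratic are used in [6], [13]. What we add to the methods is the repeated use of old curvature values to complete a moving block of the Hessian. What we add to the lower bound is a second moment argument, Lemma 4, which shows that this is asymptotically the best use of them.

## 2. A class of methods

We write $g_k=\nabla F(x_k)$. A prime denotes transposition and $\|\cdot\|$ the Euclidean norm. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

A **$q$-method** is a deterministic rule which, in iteration $k=0,1,\dots$, evaluates the gradient at one point $x_k$ and then $F$ at no more than $q$ points. The starting point $x_0$ is given. Every other point may depend arbitrarily on $x_0$ and on all earlier results. An **extended $q$-method** receives $F(x_k)$ in addition. Thus the methods of [10] are 2-methods, and the extended 0-methods are those based on the usual first-order information.

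We use three classes of functions on $\mathbb R^n$.

- $\mathcal F_2$ consists of the functions with $\frac12I\preceq\nabla^2F\preceq2I$ whose Hessian has Lipschitz constant at most one.
- $\mathcal F_3$ consists of the members of $\mathcal F_2$ whose third derivative has Lipschitz constant at most one.
- $\mathcal F_\omega$ consists of the real analytic members of $\mathcal F_3$.

Let $z$ be the minimizer of $F$. A method has *order at least $T$* on a class if there is $R>0$ such that, for each $F$ in the class and each $x_0$ with $\|x_0-z\|<R$,
$$\|x_k-z\|\le C\exp(-cT^k)$$
with some $c,C>0$. The *maximal order* of a family of methods is the supremum of these $T$ over the family.

The function $\tau(m)$ is defined for all real $m>0$ and is continuous and decreasing. For $T=\tau(m)$ we have
$$T^{-m}=1-T^{-1}\le\ln T,\qquad \ln\tau(m)\sim\frac{\ln m}{m}\quad(m\to\infty).\tag{2.1}$$
The second relation follows by taking logarithms in the first equation.

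The convergence proofs require only local hypotheses.

**Assumption 1.** $\nabla F(z)=0$, the matrix $G=\nabla^2F(z)$ is positive definite, and $\nabla^2F$ is Lipschitz continuous near $z$.

**Assumption 2.** The third derivatives of $F$ exist and are Lipschitz continuous near $z$.

Choose an integer $r$ with $1\le r<n$, and put
$$N=n-r,\qquad D=r(r+1)/2 .$$
Once $N$ columns of a symmetric matrix are known, $D$ entries remain to be found.

**Lemma 1.**

i) There are unit vectors $u_1,\dots,u_D$ such that a symmetric matrix $Q$ vanishes whenever it has $N$ zero columns and $u_i'Qu_i=0$ for all $i$.

ii) There are unit vectors $v_1,\dots,v_{N+D}$ such that a symmetric matrix $Q$ vanishes whenever $Qv_i=0$ for $N$ of the indices and $v_i'Qv_i=0$ for the others.

*Proof.* Fix the $N$ indices. The required injectivity holds where a certain polynomial in the vectors, a sum of squared minors, is nonzero. This polynomial is not identically zero. Indeed, let the $N$ annihilated vectors be coordinate vectors, and let the other $D$ vectors be $e_a+e_c$, where $a\le c$ run through the remaining $r$ coordinates. There are finitely many index sets, so some system of nonzero vectors serves for all of them. Normalization preserves the property. ∎

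Our methods have a parameter $T>1$, a memory length $K$ and a periodic sequence of unit vectors $v_k$. If $g_0=0$ they stay at $x_0$. Otherwise put $\rho_k=\rho^{T^k}$, where $\rho$ is defined by $\rho_{K+1}^2=\|g_0\|$, and set
$$
\begin{aligned}
x_k&=x_0+\rho_kv_k, &&1\le k\le K+1,\\
x_{k+1}&=x_k-B_k^{-1}g_k+\rho_{k+1}v_{k+1}, &&k\ge K+1 .
\end{aligned}\tag{2.2}
$$
The last term keeps the points in general position. Write
$$h_{ki}=\|x_{k-i}-x_k\|,\qquad s_{ki}=(x_{k-i}-x_k)/h_{ki}.$$
The matrix $B_k$ is the symmetric least squares solution of the equations
$$Bs_{ki}=(g_{k-i}-g_k)/h_{ki},\qquad i=1,\dots,N,\tag{2.3}$$
together with $D$ scalar equations. There are two variants.

**Method A.** Let $K=N$, and let $v_k$ run cyclically through the coordinate vectors. Divide the iterations $1,2,\dots$ into consecutive groups of length $\beta$. In the group that starts with iteration $i$, the first function value is $F(x_i)$. The other $q\beta-1$ values are $F(x_i+\rho_iu)$, where $u$ runs cyclically through the vectors of Lemma 1 i), continuing from group to group. The values are computed at the rate of $q$ per iteration. Each value $F(x_i+\rho_iu)$ gives an equation
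$$u'Bu=2\rho_i^{-2}\bigl(F(x_i+\rho_iu)-F(x_i)-\rho_ig_i'u\bigr).\tag{2.4}$$
For $B_k$ we use the latest $D$ of these equations. This is a $q$-method.

The difference in (2.4) is the one in Ritter's step size formula. Here it is taken off the search line and kept for many iterations.

**Method B.** Let $K=N+D$, and let $v_k$ run cyclically through the vectors of Lemma 1 ii). For $i=N+1,\dots,N+D$ use
$$s_{ki}'Bs_{ki}=6\,\frac{F(x_{k-i})-F(x_k)}{h_{ki}^2}-\frac{(4g_k+2g_{k-i})'s_{ki}}{h_{ki}} .\tag{2.5}$$
This is an extended 0-method. Formula (2.5) is the cubic interpolation formula of [1], [14], applied to points that are too old for (2.3).

## 3. Rates of superlinear convergence

For Method A we require
$$D\le q(N+2-\beta)-N/\beta-1\tag{3.1}$$
and put $\mu=T^{-N}$. For Method B we require Assumption 2 and put $\mu=\min\{T^{-N},2T^{-N-D}\}$.

**Lemma 2.** Let Assumption 1 and these requirements hold, and let $1<T<1+\mu$. If $x_0\ne z$ is sufficiently close to $z$, then the method is well defined, every $B_k$ is positive definite, and
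$$\frac{\|x_k-z\|}{\rho_k}\to1,\qquad \frac{\|x_{k+1}-z\|}{\|x_k-z\|^T}\to1,\qquad \|B_k-G\|=O(\|x_k-z\|^\mu).\tag{3.2}$$
The admissible distance of $x_0$ from $z$ is uniform on $\mathcal F_2$ for Method A and on $\mathcal F_3$ for Method B.

*Proof.* Fix a small $\delta>0$, and note that $\rho\to0$ as $x_0\to z$. We show by induction that
$$\|x_k-z-\rho_kv_k\|\le\delta\rho_k,\qquad k\ge1 .\tag{3.3}$$
For $k\le K+1$ this follows from $\|x_0-z\|=O(\rho_{K+1}^2)$. Suppose that it holds up to some $k\ge K+1$. Then, for $1\le i\le K$,
$$h_{ki}=O(\rho_{k-i}),\qquad \|s_{ki}-v_{k-i}\|=O(\delta+\rho^{T-1}).$$
By Lemma 1, the linear map that sends $B$ to the left sides of our equations is a small perturbation of one of finitely many injective maps. Its pseudoinverse is therefore bounded independently of $k$.

We next estimate the residuals at $B=G$. In (2.3) they are $O(\rho_{k-N})$.

In Method A, at most $\beta-1$ of the iterations $k-N,\dots,k$ belong to a group that started before $k-N$. At most $N/\beta+1$ groups start among them. By (3.1), the latest $D$ equations (2.4) all have $i\ge k-N$. Their residuals are $O(\rho_i)=O(\rho_{k-N})$.

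In Method B, the right side of (2.5) equals $s_{ki}'\nabla^2F(x_k)s_{ki}$ whenever $F$ is a cubic polynomial. By Assumption 2 the residual is $O(\rho_k+\rho_{k-N-D}^2)$.

In both cases $B_k=G+O(\rho_k^\mu)$. Hence $B_k$ is positive definite, and
$$\|x_{k+1}-z-\rho_{k+1}v_{k+1}\|=\|x_k-z-B_k^{-1}g_k\|=O(\rho_k^{1+\mu})=O(\rho_k^{1+\mu-T})\,\rho_{k+1}.$$
For small $\rho$ this proves (3.3) for $k+1$, and it also gives (3.2). The constants depend only on the parameters of the method and on the bounds in the assumptions. ∎

**Theorem 1.** Let Assumption 1 and (3.1) hold. For every $T$ with $1<T<\tau(n+1-r)$, Method A converges locally with Q-order $T$. Condition (3.1) can be satisfied

i) with $q=2$ and $r=2$ for every $n\ge4$;

ii) with $r=\sqrt{2qn}-O(1)$ for fixed $q\ge1$ and $n\to\infty$.

*Proof.* The inequality $T<1+T^{-N}$ is equivalent to $T<\tau(N+1)$, so Lemma 2 applies. For i) take $\beta=1$. For ii) take $\beta=\lceil\sqrt n\,\rceil$. If $r\le\sqrt{2qn}$, the right side of (3.1) is then $qn-O(\sqrt n)$. ∎

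For example, with $n=100$ and $q=2$ we may take $\beta=6$ and $r=16$. Every order below $\tau(85)$ is then attained.

**Theorem 2.** Let Assumptions 1 and 2 hold. With suitable parameters, Method B converges locally

i) with a Q-order greater than $\tau(n)$, for every $n\ge4$;

ii) with any Q-order $T\in(1,\tau(n+1-r))$, where $r=(1-o(1))(2\ln2\cdot n/\ln n)^{1/2}$ as $n\to\infty$.

*Proof.* For i) take $r=2$. The condition of Lemma 2 becomes
$$T-1<\min\{T^{2-n},\,2T^{-n-1}\}.$$
At $T=\tau(n)$ the left side is $T^{1-n}$, and $T^2\le\tau(4)^2<2$. So the condition holds there, and also for slightly larger $T$.

If $\tau(N+1)^D\le2$, then $\mu=T^{-N}$ for all $T<\tau(N+1)$. Let $\delta>0$ and $r\le(1-\delta)(2\ln2\cdot n/\ln n)^{1/2}$. By (2.1) the inequality $\tau(N+1)^D\le2$ holds for large $n$. This proves ii). ∎

## 4. An upper bound for the order

Fix $q\ge0$, an extended $q$-method and a starting point $x_0$. The *points of iteration $k$* are $x_k$ and the other points, at most $q$, at which $F$ is evaluated in that iteration. We construct a function on which the method is slow. Two cases are treated together.

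- **Case I** (class $\mathcal F_2$): put $\ell=q$ and $M=0$.
- **Case II** (class $\mathcal F_\omega$): put $\ell=(5q+3)/2$ and $M=2\lceil3n/4\rceil$.

After each iteration we add a localized quadratic form that changes none of the earlier answers. The successive displacements of the minimizer then satisfy, approximately, $d_{k+1}=-\text{const}\cdot Q_kd_k$. A count of dimensions shows that nonzero admissible matrices $Q_k$ exist. The difficulty is that the method might arrange for all of them to annihilate $d_k$. Lemma 4 prevents this.

For a subspace $W\subset\mathbb R^n$, let $S(W)$ be the space of symmetric matrices with range in $W$, with the Frobenius inner product. For a subspace $U\subset S(W)$ with orthonormal basis $Q_1,Q_2,\dots$ put
$$\Phi_U(X)=\sum_iQ_iXQ_i$$
for symmetric $X$. This does not depend on the basis. We write $\ominus$ for orthogonal complements.

**Lemma 3.** Let $P$ be the orthogonal projector onto $W$, and let $w=\dim W$.

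i) $\Phi_U$ is self-adjoint and preserves $\preceq$. It is additive under orthogonal sums of subspaces $U$. Moreover $\operatorname{tr}\Phi_U(P)=\dim U$ and $\Phi_U(I)=\Phi_U(P)\preceq(\dim U)P$.

ii) $\Phi_{S(W)}(X)=\frac12\bigl(\operatorname{tr}(PX)P+PXP\bigr)$. Hence $\Phi_U(P)\preceq\frac{w+1}2P$, and $\Phi_U(X)\preceq\operatorname{tr}(PX)P$ for $X\succeq0$.

iii) If $\operatorname{tr}\bigl(B\,\Phi_U(pp')\bigr)\ge\gamma>0$, then some $Q\in U$ of Frobenius norm one satisfies $(Qp)'B(Qp)\ge\gamma/n^2$.

*Proof.* Part i) follows from the definition. For ii), take an orthonormal basis $e_a$ of $W$ and sum over the matrices $e_ae_a'$ and $(e_ae_c'+e_ce_a')/\sqrt2$, $a<c$. In iii) the trace equals $\sum_i(Q_ip)'B(Q_ip)$, which has at most $n^2$ terms. ∎

Fix $\eta\in(0,\frac12)$ and an odd integer $b\ge1$. From now on $n$ is large in terms of $q,\eta,b$. Put
$$L=(\ell+\eta)n,\qquad w_1=\Bigl\lceil\sqrt{2L/(1-\eta)}\,\Bigr\rceil,\qquad w_2=\bigl\lceil400\sqrt L/\eta\bigr\rceil .$$
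Call iteration $k$ *wide* if $k\equiv0$ or $1\pmod{b+3}$, and *narrow* otherwise. Define
$$N_k=\begin{cases}n-1-w_2,&k\text{ wide},\\ n-1-w_1,&k\text{ narrow},\end{cases}\qquad j(k)=\max\{0,k-N_k\}.$$
For large $n$ we have $N_k\ge\lceil3n/4\rceil$.

Iteration $k$ will be answered by a function $F_k$ with minimizer $z_k$. We start with $F_0(x)=\frac12\|x-z_0\|^2$, where $0<\|z_0-x_0\|\le1$, and put
$$z_{-1}=x_0,\qquad d_k=z_k-z_{k-1},\qquad p_k=d_k/\|d_k\| .$$
Let
$$W_k=\{x_i-z_{k-1}:\ j(k)\le i\le k\}^\perp,$$
with orthogonal projector $P_k$. Then $\dim W_k\ge w_2$ for wide $k$, and $\dim W_k\ge w_1$ for narrow $k$.

Let $V_k$ consist of those $Q\in S(W_k)$ for which
$$(v-x_k)'Q(v-x_k)=0\tag{4.1}$$
at all points $v$ of the iterations $j(k)-M,\dots,k-1$. Negative iteration numbers are ignored. Let $U_k\subset V_k$ be obtained by imposing (4.1) also at the points of iteration $k$.

Condition (4.1) is automatic at $x_{j(k)},\dots,x_k$. Therefore
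$$\dim\bigl(S(W_k)\ominus V_k\bigr)\le qn+(q+1)M\le L,\qquad \dim(V_k\ominus U_k)\le q .\tag{4.2}$$
The answers up to iteration $k$ determine $x_{k+1}$. Thus **$W_{k+1}$ and $V_{k+1}$ are known before $F_{k+1}$ is chosen.**

These spaces change slowly. Suppose that $k\le l$ and $j(k)\le j(l)$. A vector of $W_k$ lies in $W_l$ if it is orthogonal to $z_{l-1}-x_k$ and to $x_i-x_k$ for $k<i\le l$. A matrix of $V_k$ lies in $V_l$ if it annihilates these vectors and satisfies (4.1) at the points of the iterations $k,\dots,l-1$. Hence
$$
\begin{aligned}
\dim W_k-\dim(W_k\cap W_l)&\le l-k+1,\\
\dim V_k-\dim(V_k\cap V_l)&\le(l-k+1)(\dim W_k+q).
\end{aligned}\tag{4.3}
$$
If $k$ is narrow and $k-1$ is wide, then $j(k)\le j(k-1)$, and in the same way
$$\dim W_k-\dim(W_k\cap W_{k-1})\le1 .\tag{4.4}$$

**Lemma 4.** There are $c,\varepsilon_0>0$, depending only on $n,q,\eta,b$, with the following property. Once $W_{k+1}$ and $V_{k+1}$ are known, one can select $Q_k\in U_k$ of Frobenius norm one such that
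$$\|Q_kp_k\|\ge c,$$
provided that the earlier selections were made by the same rule and
$$\Bigl\|p_{i+1}+\frac{Q_ip_i}{\|Q_ip_i\|}\Bigr\|\le\varepsilon_0\qquad(i<k).\tag{4.5}$$

*Proof.* At each step we specify a subspace $U\subset U_k$ and a symmetric *test matrix* $B$ with
$$\operatorname{tr}\bigl(B\,\Phi_U(p_kp_k')\bigr)\ge\gamma ,$$
and take $Q_k$ from Lemma 3 iii). We will always have $\gamma\ge(2n^2)^{-b-1}$, and $\|B\|$ will be bounded in terms of $n,q,\eta,b$. This gives the constant $c$. Since $\|Q_kp_k\|\le1$, condition (4.5) with small $\varepsilon_0$ also gives
$$p_{k+1}'Bp_{k+1}\ge\gamma/(2n^2).\tag{4.6}$$

For wide $k$, Lemma 3 shows that
$$\Sigma_k:=\Phi_{U_k}(p_kp_k')=\tfrac12\bigl(\|P_kp_k\|^2P_k+P_kp_kp_k'P_k\bigr)-E_k\preceq P_k,\tag{4.7}$$
where $E_k=\Phi_{S(W_k)\ominus U_k}(p_kp_k')\succeq0$. Put $s_0=\eta\sqrt L/4$ and $s_1=80\sqrt L/\eta$. We maintain
$$\|P_kp_k\|^2\ge\tfrac12,\qquad \operatorname{tr}E_k\le2L/s_i+q\qquad\text{if }k\equiv i\!\!\pmod{b+3},\ i\in\{0,1\}.\tag{4.8}$$
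This holds for $k=0$, since $W_0=\mathbb R^n$ and $V_0=S(\mathbb R^n)$.

*a) Passing to a wide iteration.* Let $k+1\equiv i$ with $i\in\{0,1\}$. Suppose that, for some $U\subset U_k$ and $\sigma>0$, the matrix $\Sigma=\Phi_U(p_kp_k')$ satisfies
$$\Sigma\preceq\sigma P,\qquad \operatorname{tr}\Sigma\ge s_i\sigma .\tag{4.9}$$
Here $P$ projects onto a space whose intersection with $W_{k+1}$ has codimension at most $b+2$ in it. Put $\Delta=\Phi_{S(W_{k+1})\ominus V_{k+1}}(I)$, so that $\operatorname{tr}\Delta\le L$ by (4.2). Test with
$$B=I-2(I-P_{k+1})-\frac{s_i}{2L}\Delta .$$
Then
$$\operatorname{tr}(B\Sigma)\ge\sigma\bigl(s_i-2(b+2)-s_i/2\bigr)\ge\sigma .$$
By (4.6) we have $p_{k+1}'Bp_{k+1}>0$. Hence $\|P_{k+1}p_{k+1}\|^2\ge\frac12$ and $p_{k+1}'\Delta p_{k+1}\le2L/s_i$. The passage from $V_{k+1}$ to $U_{k+1}$ adds at most $q$ to $\operatorname{tr}E_{k+1}$. This proves (4.8) for $k+1$.

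If $k\equiv0$, then (4.9) holds with $U=U_k$, $P=P_k$, $\sigma=1$ and $i=1$. Indeed, (4.3) applies, and (4.7) and (4.8) give
$$\operatorname{tr}\Sigma_k\ge w_2/4-8\sqrt L/\eta-q\ge s_1 .$$

*b) Entering a run of narrow iterations.* Let the run be $k_1,\dots,k_1+b$. Write $V=V_{k_1}$, $P=P_{k_1}$ and $w=\dim W_{k_1}\ge w_1$. Define
$$\Psi=\frac2{w+1}\Phi_V,\qquad t_i=\operatorname{tr}\Psi^i(P),\qquad A_i=\Psi^{i+1}(P)-\frac\eta2\Psi^i(P).$$
By Lemma 3, $0\preceq\Psi^i(P)\preceq P$, so $-P\preceq A_i\preceq P$. The choice of $w_1$ gives $\dim V\ge\eta w(w+1)/2$. Hence $t_1\ge\eta w$.

Since $\Psi$ is self-adjoint, the numbers $t_i/w$ are the moments of a probability measure on the real line. Because $b$ is odd, $x^b$ is increasing and $x^{b+1}$ is convex. Chebyshev's sum inequality and Jensen's inequality give
$$t_{b+1}\ge\eta t_b,\qquad t_{b+1}\ge\eta^{b+1}w .$$
Together with Lemma 3 ii), this implies
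$$\operatorname{tr}A_b\ge\frac{t_{b+1}}2,\qquad A_b\preceq\frac{2t_b}wP\preceq\frac{2t_{b+1}}{\eta w}P .\tag{4.10}$$

Let $k=k_1-1$. By (4.4), $\operatorname{tr}(A_bP_k)\ge\operatorname{tr}A_b-1$. By (4.8), $\operatorname{tr}E_k\le\eta\sqrt L/40+q\le\eta w/32$. Therefore (4.7) and (4.10) yield
$$\operatorname{tr}(A_b\Sigma_k)\ge\frac{t_{b+1}}8-1-\frac{t_{b+1}}{16}\ge\frac{\eta^{b+1}w}{16}-1 .$$
Put $\zeta=\bigl(2q+4(b+1)(q+1)\bigr)/w$, and test on $U_k$ with $B=A_b-b\zeta P$. The second term lowers the trace by at most $b\zeta w$, which does not depend on $n$. So we may take $\gamma=1$.

*c) The narrow iterations.* For $k_1\le k\le k_1+b$ put
$$\Psi_k=\frac2{w+1}\Phi_{V\cap U_k},\qquad \Delta_k=\frac2{w+1}\Phi_{V\ominus(V\cap V_k)}(P).$$
Then $\Delta_{k_1}=0$. By (4.2), (4.3) and Lemma 3,
$$\operatorname{tr}\Delta_k\le2(b+1)(q+1),\qquad(\Psi-\Psi_k)(P)\preceq\Delta_k+\frac{2q}wP .\tag{4.11}$$
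We claim that, with $i=k_1+b-k$,
$$p_k'(A_i-i\zeta P-\Delta_k)p_k\ge(2n^2)^{i-b-1}.\tag{4.12}$$
For $i=b$ this follows from part b) and (4.6).

Suppose that (4.12) holds with $i\ge1$. Test on $V\cap U_k$ with
$$B=A_{i-1}-(i-1)\zeta P-\Delta_{k+1}.$$
The map $\Psi-\Psi_k$ preserves order, and $A_{i-1}\preceq P$. Hence
$$\Psi_k(A_{i-1})\succeq A_i-\Delta_k-\frac{2q}wP .$$
Also $\Psi_k(P)\preceq P$ and $\Psi_k(\Delta_{k+1})\preceq\frac2w(\operatorname{tr}\Delta_{k+1})P$. By the choice of $\zeta$,
$$\Psi_k(B)\succeq A_i-i\zeta P-\Delta_k .$$
The trace in the test equals $\frac{w+1}2\,p_k'\Psi_k(B)p_k$, so it is at least the right side of (4.12). Now (4.6) proves (4.12) for $i-1$.

*d) Leaving the run.* Let $k=k_1+b$ and $\sigma=\|Pp_k\|^2$. From (4.12) with $i=0$ we get $\sigma\ge(2n^2)^{-b-1}$. Using (4.11), we also get
$$p_k'\Psi_k(P)p_k\ge(\eta/2-2q/w)\,\sigma .$$
Thus $\Sigma=\Phi_{V\cap U_k}(p_kp_k')$ satisfies
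$$\Sigma\preceq\sigma P,\qquad\operatorname{tr}\Sigma\ge(\eta w/4-q)\sigma\ge s_0\sigma .$$
The codimension condition in part a) follows from (4.3), applied to $k_1$ and $k_1+b+1$. Part a) therefore restores (4.8), and the cycle repeats with the same constants. ∎

We now realize these selections by a single function. In Lemma 5 and its proof, the constants in the $O$-terms may depend on $n,q,\eta,b$ but not on $k$.

**Lemma 5.** There is a function $F$, in $\mathcal F_2$ in Case I and in $\mathcal F_\omega$ in Case II, whose minimizer $z$ satisfies $\|z-x_0\|\le2\|d_0\|$, and on which the method generates points with
$$\|x_k-z\|\ge\vartheta\|d_{k+1}\|,\qquad\vartheta=\frac1{16(q+2)} .$$
The numbers $a_k=-\ln\|d_k\|$ are nonnegative and increasing. With $j=j(k)$, and $a_i=0$ for $i<0$, they satisfy
$$
a_{k+1}\le a_k+a_j+O(k+1)+
\begin{cases}0&\text{in Case I},\\[2pt]
a_{j-M/2}+2(q+1)\sum_{i\le j-M}a_i&\text{in Case II}.\end{cases}\tag{4.13}
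$$

*Proof.* Let $\varepsilon>0$ be small, and take $Q_k$ from Lemma 4. Put $F_{k+1}=F_k+f_k$, where
$$f_k(x)=\tfrac12\lambda_k\kappa_k(x)\,(x-z_{k-1})'Q_k(x-z_{k-1}),\qquad\lambda_k\in\{i\varepsilon2^{-k}:1\le i\le q+2\}.$$
The factor $\kappa_k$ is defined below and satisfies $0<\kappa_k(z_k)\le1$.

The quadratic form in $f_k$ vanishes together with its gradient at $x_j,\dots,x_k$. Since $Q_k(x_k-z_{k-1})=0$, condition (4.1) shows that it also vanishes at all points of the iterations $j-M,\dots,k$.

We prove by induction that
$$d_{k+1}=-\lambda_k\kappa_k(z_k)\bigl(Q_kd_k+O(\varepsilon)\|Q_kd_k\|\bigr),\tag{4.14}$$
$$\|z_{k+1}-v\|\ge2\vartheta\|d_{k+1}\|\quad\text{for all points }v\text{ of iteration }k.\tag{4.15}$$
Suppose that both hold for all indices below $k$. For small $\varepsilon$, (4.14) implies (4.5) and $\|d_{i+1}\|=O(\varepsilon2^{-i})\|d_i\|$. Consequently, for $i<k$ and every point $v$ of iteration $i$,
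$$\|z_k-z_i\|=O(\varepsilon)\|d_i\|,\qquad\|z_k-v\|\ge\vartheta\|d_{i+1}\| .\tag{4.16}$$

*Case I.* Let $\chi$ be smooth, supported in the open unit ball, and equal to one near the origin. With $\varrho=\vartheta\|d_j\|$ put
$$\kappa_k(x)=\varrho\,\chi\bigl((x-z_k)/\varrho\bigr).$$
By (4.16), the support contains no point of an iteration before $j$. So $f_k$ changes no earlier answer. On the support we have $\|x-z_{k-1}\|=O(\varrho)$. Hence $f_k$ and its derivatives up to order three are $O(\lambda_k)$. Also $\nabla\kappa_k(z_k)=0$.

*Case II.* For an affine set $Y$ at distance $\delta_Y>0$ from $z_k$, let $y$ be its point nearest to $z_k$, and put
$$\theta_Y(x)=\tanh\bigl((z_k-y)'(x-y)/\delta_Y\bigr).$$
This function vanishes on $Y$ and has modulus at most one on the complex tube $\|\operatorname{Im}x\|<\frac12$. Moreover
$$\theta_Y(z_k)\ge\tfrac12\min\{\delta_Y,1\},\qquad\|\nabla\theta_Y(z_k)\|\le\theta_Y(z_k)/\delta_Y .$$
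Let $Y_1$ be the affine hull of the $x_i$ with $j-M/2\le i<j$. Let $Y_2$ be the affine hull of those with $j-M\le i<j-M/2$. Define
$$\kappa_k(x)=e^{-(x-z_k)'(x-z_k)}\,\theta_{Y_1}(x)\,\theta_{Y_2}(x)\prod_v\theta_{\{v\}}(x)^2 .$$
Here $v$ runs through the points of the iterations before $j-M$, and factors belonging to empty sets are omitted.

We must bound the distances of $Y_1$ and $Y_2$ from $z_k$. Let $l$ be the last index in one of these two groups. Since $N_l\ge M/2$, every $y$ in the corresponding hull satisfies $Q_l(y-z_{l-1})=0$. Therefore
$$\|z_l-y\|\ge\|Q_l(z_l-y)\|=\|Q_ld_l\|\ge c\|d_l\| .$$
By (4.16), the hull has distance at least $c\|d_l\|/2$ from $z_k$.

At the points $x_i$ of the two groups, both $\kappa_k$ and the quadratic form vanish. At all older points $\kappa_k$ has a double zero. So again $f_k$ changes no earlier answer. On the tube we have $f_k=O(\lambda_k)$. By Cauchy's estimates, its derivatives up to order four are $O(\lambda_k)$ on $\mathbb R^n$.

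If $j=0$, there are no factors $\theta_Y$. If $j>0$, there are $O(k)$ of them, each $\delta_Y$ is at least a constant times $\|d_j\|$, and $\|d_k\|=O(\varepsilon2^{-k})\|d_j\|$. Hence
$$\|\nabla\kappa_k(z_k)\|\,\|d_k\|=O(\varepsilon)\,\kappa_k(z_k).$$

*Both cases.* We have $\nabla^2F_{k+1}=I+O(\varepsilon)$ everywhere, and
$$\nabla F_{k+1}(z_k)=\nabla f_k(z_k)=\lambda_k\kappa_k(z_k)\bigl(Q_kd_k+O(\varepsilon)\|Q_kd_k\|\bigr).$$
This proves (4.14) for each of the $q+2$ values of $\lambda_k$.

Put $\xi=\varepsilon2^{-k}\kappa_k(z_k)\|Q_kd_k\|$. The $q+2$ candidates for $z_{k+1}$ are more than $\xi/2$ apart. Iteration $k$ has at most $q+1$ points, so some candidate has distance at least $\xi/4$ from all of them. Choose it. Since $\|d_{k+1}\|\le2(q+2)\xi$, we obtain (4.15).

Now fix $\varepsilon$ small enough for all these estimates. The function $F=F_0+\sum f_k$ lies in the stated class and has the minimizer $z=\lim z_k$. It reproduces every answer given, so the method applied to $F$ generates the points of the construction. The bounds on $\|z-x_0\|$ and $\|x_k-z\|$ follow from (4.16). Finally, (4.13) follows from (4.14), the bound $\|Q_kp_k\|\ge c$, and the above lower bounds for the factors of $\kappa_k(z_k)$. ∎

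**Theorem 3.** Let $q\ge0$ and $\delta>0$ be fixed, and let $n\ge n_0(q,\delta)$. For every extended $q$-method, every $x_0$ and every $R>0$, there are a function $F$ with $\|x_0-z\|<R$ and a constant $C$ such that
$$\|x_k-z\|\ge\exp\bigl(-C\,\tau(m)^k\bigr)\qquad\text{for all }k.$$
Here one may take either

i) $F\in\mathcal F_2$ and $m=n-(\sqrt{2q}+\delta)\sqrt n$, or

ii) $F\in\mathcal F_\omega$ and $m=n-(\sqrt{5q+3}+\delta)\sqrt n$.

*Proof.* In both cases $m=n-(\sqrt{2\ell}+\delta)\sqrt n$. Put $T=\tau(m)$ and $\nu=b+3$, and let $\bar N$ be the mean of $N_k$ over a period. Then
$$\frac{n-\bar N}{\sqrt n}\le\sqrt{\frac{2(\ell+\eta)}{1-\eta}}+\frac{800\sqrt{\ell+\eta}}{\eta\nu}+o(1).$$
Choose first $\eta$ small and then $b$ large, so that $m\le\bar N-\frac\delta2\sqrt n$ for large $n$. Take $F$ from Lemma 5 with $\|d_0\|<R/2$. It suffices to prove that $a_k=O(T^k)$.

Put $\omega=0$ in Case I, and $\omega=T^{-M/2}+2(q+1)T^{m-M}$ in Case II. In the latter case $M\ge3m/2$. So in both cases (2.1) gives, as $n\to\infty$,
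$$\omega=O(T^{-m/2})=O(\sqrt{\ln T})=o(\sqrt n\,\ln T).$$

Let $k\ge n+\nu$, and suppose that $a_i\le CT^i$ for all $i<k$. Add the last $\nu$ inequalities (4.13), and use $\sum_{i\le l}T^i=T^{l+m}$. This gives
$$a_k\le\Theta\,CT^k+O(k),\qquad\Theta=T^{-\nu}+(1+\omega)\sum_{i=0}^{\nu-1}T^{-N_i},\tag{4.17}$$
where the term $O(k)$ does not depend on $C$.

We have $1-T^{-\nu}\ge\nu T^{-\nu}(T-1)\ge\nu T^{-\nu-m}$. Hence $\Theta<1$ follows if
$$(1+\omega)\,T^\nu\,\frac1\nu\sum_{i=0}^{\nu-1}T^{m-N_i}<1 .$$
Here $m-N_i=O(\sqrt n)$ and $\ln T\sim\ln n/n$. The logarithm of the left side is therefore
$$(m-\bar N)\ln T+O\bigl(\omega+\ln T+n\ln^2T\bigr)=\bigl(m-\bar N+o(\sqrt n)\bigr)\ln T .$$
This is negative for large $n$.

For such an $n$, choose $C$ so large that $a_k\le CT^k$ for $k<n+\nu$, and that the term $O(k)$ in (4.17) is at most $(1-\Theta)CT^k$ for all $k$. Induction gives $a_k\le CT^k$ for every $k$. ∎

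Every $q$-method is an extended $q$-method, and $\mathcal F_\omega\subset\mathcal F_3\subset\mathcal F_2$. Theorems 1, 2 and 3 therefore combine to give the main result.

**Theorem 4.** Write the maximal order as $\tau(n-\Lambda_n)$, and let $n\to\infty$.

i) For $q$-methods on $\mathcal F_2$, with $q\ge1$ fixed,
$$\Lambda_n=(\sqrt{2q}+o(1))\sqrt n .$$
In particular, $\Lambda_n\sim2\sqrt n$ for the number of evaluations used in [10].

ii) For $q$-methods on $\mathcal F_3$ or $\mathcal F_\omega$, with $q\ge1$ fixed,
$$\sqrt{2qn}-O(1)\le\Lambda_n\le(\sqrt{5q+3}+o(1))\sqrt n .$$

iii) For extended 0-methods on $\mathcal F_3$ or $\mathcal F_\omega$,
$$(\sqrt{2\ln2}-o(1))\sqrt{n/\ln n}\le\Lambda_n\le(\sqrt3+o(1))\sqrt n .$$

**Remark.** We have not determined the constant in ii), and a factor of order $\sqrt{\ln n}$ separates the bounds in iii). Methods A and B serve to establish attainable orders in exact arithmetic. We make no claim about their arithmetic cost or their behaviour under rounding.
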